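\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\DB}{\mathcal{D}^{\mathrm{B}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\pp}{\operatorname{pp}}
\renewcommand{\Re}{\operatorname{Re}}

\title{On the integrand of the multipoint distribution formula\\ of the KPZ fixed point}
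\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu's formula for the $m$-point distribution of the narrow wedge KPZ fixed point is a contour integral of a Fredholm determinant $\cD(z_1,\ldots,z_{m-1})$. We ask what this determinant computes before it is integrated. We show that the variables attached to the earliest time count Airy lines: inserting monomials in them gives the joint law of any lines of the Airy line ensemble at that time and the heights at any number of later points. If the first $m-1$ points have the same time, then $\cD$ is, up to a Tracy--Widom factor, a probability generating function. For every other configuration, it has a negative Laurent coefficient at suitable heights. In the first case $\cD$ has no zeros with $\sum_i|\arg z_i|<\pi$, so the two-point determinant has only negative zeros. We also find a zero-free region for any number of points on the time axis. A byproduct is the joint law of the three sides of a triangle in the directed landscape.
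\end{abstract}

\section{Introduction}

The directed landscape $\cL(x,s;y,t)$, $s<t$, was constructed in \cite{DOV22} as the scaling limit of Brownian last passage percolation. The field $\cL(0,0;\alpha,\tau)$ is the KPZ fixed point \cite{MQR21} with the narrow wedge initial condition, see \cite{NQR20}. Following \cite{DZ24}, let $\cL(x^r,s;y^r,t)$ be the largest total length of $r$ disjoint paths from $P=(x,s)$ to $P'=(y,t)$. Set $\cL_1=\cL$ and
\begin{equation}
\cL_r(P;P')=\cL(x^r,s;y^r,t)-\cL(x^{r-1},s;y^{r-1},t),\qquad r\ge2.
\end{equation}
The curves $\cL_r(0,0;\cdot\,,1)$, $r\ge1$, form the parabolic Airy line ensemble of \cite{PS02,CH14}, by \cite[Corollary 1.9]{DZ24}. In particular, for fixed $P$ and $P'$, the numbers $\cL_1(P;P')>\cL_2(P;P')>\cdots$ are an affine image of the Airy point process.

Throughout the paper $m\ge2$ and $P_0=(0,0)$. The points $P_i=(\alpha_i,\tau_i)$, $1\le i\le m$, satisfy $0<\tau_1\le\cdots\le\tau_m$, with $\alpha_i<\alpha_{i+1}$ whenever $\tau_i=\tau_{i+1}$. The heights $\beta_1,\ldots,\beta_m$ are real, and $\bz=(z_1,\ldots,z_{m-1})$.

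\begin{thm}[\cite{Liu22}]\label{thm:Liu}
Let $\cD$ be the function in Definition \ref{def:D}. Then
\begin{equation}\label{eq:Liu}
\PP\Big(\bigcap_{i=1}^m\{\cL(P_0;P_i)\le\beta_i\}\Big)=\oint_0\cdots\oint_0\cD(\bz)\prod_{i=1}^{m-1}\frac{\rd z_i}{2\pi\ri\, z_i(1-z_i)},
\end{equation}
where $\oint_0$ is taken counterclockwise along a circle about $0$ of radius less than $1$.
\end{thm}

Liu and Ortiz \cite{LO25} evaluated these integrals when all the times are equal. They observed that $\cD$ is then analytic at $\bz=0$, and identified $\cD(0)$ with the Fredholm determinant of the extended Airy kernel. This leaves out all the other Taylor coefficients, and at unequal times there are negative powers as well. The motivation of this paper is to find out what these coefficients are.

\bigskip

We will see that $\cD$ is analytic in $(\CC\setminus\{0\})^{m-1}$. Our first result holds for every configuration of points.

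\begin{thm}\label{thm:lines}
Let $r_1,\ldots,r_m\ge0$ be integers such that $r_m=0$, and $r_i=0$ whenever $\tau_i>\tau_1$. Then
\begin{equation}
\PP\Big(\bigcap_{i=1}^m\{\cL_{r_i+1}(P_0;P_i)\le\beta_i\}\Big)=\oint_0\cdots\oint_0\cD(\bz)\prod_{i=1}^{m-1}\frac{\rd z_i}{2\pi\ri\, z_i^{r_i+1}(1-z_i)}.
\end{equation}
\end{thm}

The proof does not use Theorem \ref{thm:Liu}, which is the case $r_1=\cdots=r_m=0$.

The negative powers count the lines seen backwards from the last point. For $1\le i\le m-1$ define
\begin{equation}
N_i^+=\#\{r:\cL_r(P_0;P_i)>\beta_i\},\qquad N_i^-=\#\{r:\cL_r(P_i;P_m)>\beta_m-\beta_i\},
\end{equation}
with $N_i^-=0$ if $\tau_i=\tau_m$. Let $E=\{\cL(P_0;P_m)\le\beta_m\}$. By the reverse triangle inequality, on $E$ at most one of $N_i^+$ and $N_i^-$ is nonzero.

\begin{thm}\label{thm:pgf}
\begin{enumerate}
\item[(i)] If $\tau_1=\cdots=\tau_{m-1}$, then for all $\bz\in(\CC\setminus\{0\})^{m-1}$,
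\begin{equation}\label{eq:pgf}
\cD(\bz)=\EE\Big[\one_E\prod_{i=1}^{m-1}z_i^{N_i^+-N_i^-}\Big].
\end{equation}
\item[(ii)] If $\tau_1<\tau_{m-1}$, then there are $\beta_1,\ldots,\beta_m$ for which some Laurent coefficient of $\cD$ is negative.
\end{enumerate}
\end{thm}

Thus $\cD/\PP(E)$ is a probability generating function for all heights if and only if $\tau_1=\cdots=\tau_{m-1}$. This includes every two-point configuration. Part (i) has a simple reason. Suppose $\tau_1<\tau_m$ and consider the curves $\cL_r(P_0;\cdot\,,\tau_1)$ and $\beta_m-\cL_r(\cdot\,,\tau_1;P_m)$, $r\geq 1$. These are two independent line ensembles, the second one upside down. The event $E$ says that they do not cross, so the Karlin--McGregor formula applies to their union.

Formula \eqref{eq:pgf} contains information that \eqref{eq:Liu} discards, since it involves lengths from a second starting point. Here is an example.

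\begin{cor}\label{cor:triangle}
Let $P=(\alpha,\tau)$ and $P'=(\alpha',\tau')$ with $0<\tau<\tau'$, and let $b+b'\ne\beta$. Form $\cD$ with $m=3$, $P_1=P_2=P$, $P_3=P'$, $\beta_3=\beta$, and with $\beta_1<\beta_2$ the numbers $b$ and $\beta-b'$ in increasing order. Let $z$ and $z'$ be the variables attached to $b$ and $\beta-b'$. Then
\begin{equation}
\PP\big(\cL(P_0;P)\le b,\ \cL(P;P')\le b',\ \cL(P_0;P')\le\beta\big)
=\oint_{|z|=1/2}\oint_{|z'|=2}\cD\,\frac{\rd z'}{2\pi\ri(z'-1)}\frac{\rd z}{2\pi\ri\,z(1-z)}.
\end{equation}
\end{cor}

The last result concerns the zeros of $\cD$. Write $Z_0=1$ and $Z_i=(z_1\cdots z_i)^{-1}$, and take $\arg z\in(-\pi,\pi]$.

\begin{thm}\label{thm:zeros}
\begin{enumerate}
\item[(i)] If $\tau_1=\cdots=\tau_{m-1}$, then $\cD(\bz)\ne0$ whenever all $z_i\neq0$ and $\sum_i|\arg z_i|<\pi$.
\item[(ii)] If $m=2$, then all zeros of $\cD$ in $\CC\setminus\{0\}$ are real and negative. Conditionally on $E$, the variable $N_1^+-N_1^-$ has the law of $k+\sum_\ell\xi_\ell-\sum_\ell\xi_\ell'$, where $k$ is an integer and $\xi_\ell,\xi'_\ell$ are independent Bernoulli variables with summable means.
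\item[(iii)] Let $m$ be arbitrary, $\alpha_1=\cdots=\alpha_m=0$ and $z_i\notin\{0,1\}$. Then $\cD(\bz)\ne0$ provided that
\begin{equation}\label{eq:zonotope}
1+\sum_{i=1}^{m-1}\theta_i(Z_i-Z_{i-1})\ne0\quad\text{for all }\theta\in[0,1]^{m-1}.
\end{equation}
In particular, for such points $\cD>0$ on $(0,1)^{m-1}$.
\end{enumerate}
\end{thm}

\bigskip

Let us compare these results with earlier work. In \cite{BL19}, from which \cite{Liu22} descends, the variables $z_i$ come from the parameters of Bethe equations. In the approach of Johansson \cite{Joh17,Joh19} and Johansson and Rahman \cite{JR21}, see also \cite{Rah25}, the contour variables count the particles of an auxiliary determinantal measure obtained by summation by parts. There the measure is a tool for extracting the distribution function of the heights. The equal-time computation of \cite{LO25} was extended to compactly supported initial conditions in \cite{LL25}. The determinant $\cD$ itself was studied in \cite{BPS23}, where it is related to integrable differential equations; the resolvent on which such equations rest exists only where $\cD\neq0$. To our knowledge, the individual coefficients of $\cD$ had not been interpreted and its zeros had not been located.

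Several of our tools are borrowed. Lemma \ref{lm:density} adapts an argument of Warren \cite{War07}. The integration by parts in Lemma \ref{lm:step} is the device of \cite{Joh17,Joh19,JR21}. Identities between finite determinants and series such as $\cD$, in the spirit of Proposition \ref{prop:finite}, appear in \cite{BL21,Liu22,LT26}. Two groups of non-intersecting paths pressed against each other are familiar from the tacnode process \cite{DKZ11,Joh13,FV12}, although we use no result about it. Theorem \ref{thm:zeros}(i) is in the spirit of Schoenberg's sector theorem \cite{Sch55}, and part (iii) is a vanishing lemma in the sense of \cite{Zho89}.

The paper is organized as follows. In Section \ref{sec:finite} we write $\cD$ as a limit of finite determinants. In Section \ref{sec:prob} we interpret these determinants in Brownian last passage percolation, and prove Theorems \ref{thm:lines} and \ref{thm:pgf} and Corollary \ref{cor:triangle}. Theorem \ref{thm:zeros} is proved in Section \ref{sec:zeros}.

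\section{Finite determinant formula for the integrand}\label{sec:finite}

In this section, we recall the definition of $\cD$ in Section \ref{sec:def}. We introduce its Brownian analogue and state a determinant formula for it in Section \ref{sec:Brownian}, and prove that formula in Section \ref{sec:proof_finite}.

\subsection{The integrand}\label{sec:def}

Set $f_0=1$ and
\begin{equation}
f_i(w)=e^{-\frac13\tau_iw^3+\alpha_iw^2+\beta_iw},\qquad F_i=f_i/f_{i-1},\qquad 1\le i\le m.
\end{equation}
The left contours $\Gamma^\inn_{m,\rL},\ldots,\Gamma^\inn_{2,\rL},\Gamma_{1,\rL},\Gamma^\out_{2,\rL},\ldots,\Gamma^\out_{m,\rL}$ are wedges $x+e^{\pm2\pi\ri/3}[0,\infty)$ whose vertices $x<0$ increase in this order. The right contours, with $\rR$ in place of $\rL$, are wedges $x+e^{\pm\pi\ri/5}[0,\infty)$ whose vertices $x>0$ decrease in this order. All are oriented upwards. We call $i$ the level of a contour. For $*\in\{\rL,\rR\}$ and $z_i\notin\{0,1\}$, define
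\begin{equation}
\int\rd\mu_{1,*}=\int_{\Gamma_{1,*}}\frac{\rd w}{2\pi\ri},\qquad
\int\rd\mu_{i+1,*}=\frac1{1-z_i}\int_{\Gamma^\inn_{i+1,*}}\frac{\rd w}{2\pi\ri}-\frac{z_i}{1-z_i}\int_{\Gamma^\out_{i+1,*}}\frac{\rd w}{2\pi\ri}.
\end{equation}
Write $\mathrm C(W;W')=\det[1/(w_j-w'_k)]$, and let $\sqcup$ denote concatenation of vectors.

\begin{defn}[\cite{Liu22}, in the form of \cite{LO25}]\label{def:D}
\begin{equation}\label{eq:series}
\begin{split}
\cD(\bz)=\sum_{n_1,\ldots,n_m\ge0}\frac{\prod_{i=1}^{m-1}(1-z_i)^{n_i}(1-z_i^{-1})^{n_{i+1}}}{(n_1!\cdots n_m!)^2}
&\int\prod_{i=0}^m\mathrm C\big(U^{(i)}\sqcup V^{(i+1)};V^{(i)}\sqcup U^{(i+1)}\big)\\
&\times\prod_{i=1}^m\prod_{\ell=1}^{n_i}\frac{F_i(u^{(i)}_\ell)}{F_i(v^{(i)}_\ell)}\,\rd\mu_{i,\rL}(u_\ell^{(i)})\,\rd\mu_{i,\rR}(v_\ell^{(i)}).
\end{split}
\end{equation}
Here $U^{(i)}=(u_1^{(i)},\ldots,u_{n_i}^{(i)})$ and $V^{(i)}=(v_1^{(i)},\ldots,v_{n_i}^{(i)})$, and these vectors are empty for $i=0$ and $i=m+1$.
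\end{defn}

The entries of the Cauchy determinants are bounded. By Hadamard's inequality, each term of \eqref{eq:series} is at most $\prod_iC^{n_i}n_i^{n_i}/(n_i!)^2$ in modulus. This gives the following fact.
\begin{itemize}
\item[(C)] Locally uniformly in $\bz\in(\CC\setminus\{0,1\})^{m-1}$, the series depends continuously on the weights $F_i\in L^1$ on the left contours and $1/F_i\in L^1$ on the right contours.
\end{itemize}

We also need $\cD$ as a Fredholm determinant. Consider tuples $(A,B)=(A_i,B_i)_{i=1}^m$. Here $A_i$ is a function on the left contours of level $i$, square integrable with weight $|F_i|$, and $B_i$ is a function on the right contours of level $i$, square integrable with weight $|F_i|^{-1}$. For $0\le i\le m$ put
\begin{equation}\label{eq:Ci}
C_i(w)=\int\frac{B_i(v)/F_i(v)}{w-v}\,\rd\mu_{i,\rR}(v)+\int\frac{F_{i+1}(u)A_{i+1}(u)}{w-u}\,\rd\mu_{i+1,\rL}(u),
\end{equation}
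omitting terms of level $0$ or $m+1$. With the conventions $z_m=0$ and $z_0^{-1}=0$, define $J(A,B)=(A',B')$ by
\begin{equation}
A_i'=(1-z_i)C_i,\qquad B'_{i+1}=-(1-z_i^{-1})C_i.
\end{equation}
After conjugation by the square roots of the weights, the kernel of $J$ is piecewise smooth and rapidly decaying, so $J$ is trace class. We have
\begin{equation}\label{eq:Fredholm}
\cD=\det(I-J).
\end{equation}
Indeed, each minor in the Fredholm expansion splits into blocks with rows $U^{(i)}\sqcup V^{(i+1)}$ and columns $V^{(i)}\sqcup U^{(i+1)}$. It vanishes unless all blocks are square, which means that $U^{(i)}$ and $V^{(i)}$ have the same length $n_i$. Exchanging the columns $U^{(i)}$ and $V^{(i)}$ gives the sign $(-1)^{n_i}$, and this cancels the minus signs in the rows $V^{(i)}$.

\subsection{A Brownian analogue}\label{sec:Brownian}

Fix times $0=t_0<t_1<\cdots<t_m$, integers $0=\nu_0<\nu_1\le\cdots\le\nu_m=d$, and real numbers $a_1,\ldots,a_m$, with $a_0=0$. Define $\DB$ by the series \eqref{eq:series} with $f_i$ replaced by
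\begin{equation}\label{eq:fB}
f_i^{\mathrm B}(w)=w^{\nu_i}e^{t_iw^2+a_iw}.
\end{equation}
The right contours are now clockwise circles about $0$, and the left contours are vertical lines to the left of these circles. The order is kept: $\Gamma^\inn_{m,\rR}$ is the smallest circle and $\Gamma^\inn_{m,\rL}$ is the leftmost line. The identity \eqref{eq:Fredholm} holds for $\DB$ as well.

Let $\mathcal S$ be the space of smooth functions on $\RR$ whose derivatives all grow at most polynomially at $-\infty$ and decay faster than any exponential at $+\infty$. The operator $\nabla=-\partial$ is invertible on $\mathcal S$, with $\nabla^{-1}\varphi(x)=\int_x^\infty\varphi$. It commutes with $e^{t\partial^2}$, which is convolution with $\rho_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. We write $\nabla^{-k}\delta_a(x)=(a-x)^{k-1}\one_{x\le a}/(k-1)!$ for $k\ge1$. Negative powers of $\partial$ always integrate from $-\infty$. Define
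\begin{equation}
Q_i=\nabla^{\nu_i-\nu_{i-1}}e^{(t_i-t_{i-1})\partial^2},\qquad g_i(x)=\one_{x\le a_i}+z_i\one_{x>a_i},
\end{equation}
and the $d\times d$ matrix
\begin{equation}\label{eq:M}
\bM_{jk}=\big(\nabla^{-j}Q_1g_1Q_2\cdots g_{m-1}Q_m\nabla^{k-1-d}\delta_{a_m}\big)(0).
\end{equation}

\begin{prop}\label{prop:finite}
We have $\DB(\bz)=\prod_{i=1}^{m-1}z_i^{\nu_i-d}\cdot\det\bM$.
\end{prop}

The next lemma relates $\DB$ to $\cD$.

\begin{lm}\label{lm:limit}
Let $c\to\infty$ with $c^3$ an integer, and set
\begin{equation}\label{eq:scaling}
t_i=\tfrac12c\tau_i+\alpha_i,\qquad \nu_i=\lfloor c^3\tau_i\rfloor,\qquad a_i=2c^2\tau_i+2c\alpha_i+\beta_i.
\end{equation}
Then $\cD$ extends analytically to $(\CC\setminus\{0\})^{m-1}$, and $\DB\to\cD$ locally uniformly there.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:limit}]
For large $c$ the $t_i$ are strictly increasing. The Gaussian factors then allow us to deform the lines and circles, keeping their order, into the wedges of Section \ref{sec:def} shifted by $-c$. Constant factors in $F_i^{\mathrm B}=f_i^{\mathrm B}/f_{i-1}^{\mathrm B}$ cancel in \eqref{eq:series}. Writing $\Delta$ for the increment from $i-1$ to $i$, we have
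\begin{equation}\label{eq:Fc}
\frac{F_i^{\mathrm B}(w-c)}{F_i^{\mathrm B}(-c)}=\Big(1-\frac wc\Big)^{\eta}e^{\Delta\tau\,\gamma_c(w)+\Delta\alpha\,w^2+\Delta\beta\,w},\qquad
\gamma_c(w)=c^3\log\Big(1-\frac wc\Big)+c^2w+\frac{cw^2}2,
\end{equation}
where $|\eta|<1$. If $\Delta\tau=0$, then $\eta=0$ and \eqref{eq:Fc} equals $F_i(w)$.

Suppose $\Delta\tau>0$. Since $\gamma_c(w)\to-w^3/3$ locally uniformly, it remains to dominate the tails. On the ray $w=x+re^{\ri\theta}$,
\[
\frac{\rd}{\rd r}\Re\gamma_c(w)=-\Re\frac{c\,e^{\ri\theta}w^2}{c-w}.
\]
As $\arg(c-w)\in(\theta-\pi,0]$, the argument of the last fraction is within $O(1/r)$ of $[3\theta,2\theta+\pi]$. This interval is $[2\pi,7\pi/3]$ for $\theta=2\pi/3$ and $[3\pi/5,7\pi/5]$ for $\theta=\pi/5$. Hence there are $\kappa,r_0>0$, independent of $c$, such that for $r\ge r_0$ the derivative is at most $-\kappa r\min(r,c)$ on the left contours and at least $\kappa r\min(r,c)$ on the right contours. The lower rays are symmetric. For large $c$ this dominates the other factors in \eqref{eq:Fc}, so the weights converge in $L^1$.

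By (C), $\DB\to\cD$ locally uniformly away from the hyperplanes $z_i=1$. By Proposition \ref{prop:finite}, $\DB$ is a Laurent polynomial. The maximum principle, applied in each variable, extends the convergence across these hyperplanes.
\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}\label{sec:proof_finite}

In this subsection we drop the superscript from $f_i^{\mathrm B}$ and $F_i^{\mathrm B}$. We write $\pp$ for the principal part at $0$, and set $\mathcal P_i=\operatorname{span}(w^{-1},\ldots,w^{-\nu_i})$ and $\mathcal P=\bigoplus_i\mathcal P_i$.

\medskip\noindent\emph{Step 1: reduction to $\mathcal P$.}
Let $\Pi(A,B)=(p_i)_i$, where $-p_i$ is the first integral in \eqref{eq:Ci}, viewed as a function on the lines of level $i$. Let $\iota p=(-(1-z_i)p_i,0)_i$. Then $J=J_0+\iota\Pi$, where $J_0$ sends $A_{i+1}$ to the components $A_i$ and $B_{i+1}$, and $B_i$ to the component $B_{i+1}$. So $J_0$ is nilpotent, and
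\[
\DB=\det\big(I-\Pi(I-J_0)^{-1}\iota\big).
\]
Given $p$, put $(A,B)=(I-J_0)^{-1}\iota p$ and $p'=\Pi(A,B)$. Write $\hat A_i=F_iA_i$ and
\[
\hat A_i^+(w)=\int\frac{\hat A_i(u)}{w-u}\,\rd\mu_{i,\rL}(u)\qquad\text{for $w$ to the right of the lines.}
\]
This function is analytic in a disc containing all the circles, and $B_1=-\hat A_1^+$.

Suppose that on each circle of level $i$, the function $B_i$ is the restriction of a meromorphic function in this disc whose only pole is at $0$, of order at most $\nu_{i-1}$. In \eqref{eq:Ci} we can then merge the two circles. For $i\geq2$ this replaces $B_i$ by $(B_i^\inn-z_{i-1}B_i^\out)/(1-z_{i-1})$. From now on $B_i$ denotes the merged function, and $\hat B_i=B_i/F_i$. The first integral in \eqref{eq:Ci} equals $-\pp\hat B_i$ outside the circles of level $i$, and $\hat B_i-\pp\hat B_i$ inside them. Therefore $p_i'=\pp\hat B_i\in\mathcal P_i$. The hypothesis passes to level $i+1$, and
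\begin{equation}\label{eq:B}
B_1=-\hat A_1^+,\qquad z_iB_{i+1}=\hat B_i+(1-z_i)(\hat A^+_{i+1}-p_i'),\quad 1\le i<m.
\end{equation}
Thus $p\mapsto p'$ has its range in $\mathcal P$, and $\DB$ is the determinant of $p\mapsto\varepsilon:=p-p'$ on $\mathcal P$.

Now let $p\in\mathcal P$. The lines of level $i$ lie between the two lines of level $i+1$, and the integrals over the latter differ by a residue. Downward induction gives
\begin{equation}\label{eq:A}
A_m=-p_m,\qquad A_i=z_i\hat A_{i+1}+(1-z_i)(\hat A^+_{i+1}-p_i),\quad 1\le i<m.
\end{equation}
The same induction shows that $A_i$ is meromorphic in $\CC$, is bounded at infinity in vertical strips, and has its only pole at $0$, of order at most $\nu_i$. Moving the lines to the left shows that $\hat A_i^+$ is entire.

\medskip\noindent\emph{Step 2: triangular changes of variables.}
Put $S_i=\hat A_i+B_i=F_i(A_i+\hat B_i)$. Subtracting \eqref{eq:A} from \eqref{eq:B} gives
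\begin{equation}\label{eq:S}
z_iS_{i+1}=S_i/F_i+(1-z_i)\varepsilon_i,\qquad S_1=\hat A_1-\hat A_1^+.
\end{equation}
Hence $S_i/F_i$ equals $Z_{i-1}S_1/f_i$ plus a linear function of $\varepsilon_1,\ldots,\varepsilon_{i-1}$.

Let $q_i=p_i+\pp\hat A_{i+1}\in\mathcal P_i$ for $i<m$, and $q_m=p_m$. Since $\hat A_{i+1}$ depends only on $p_{i+1},\ldots,p_m$, the map $p\mapsto q$ is unitriangular. By \eqref{eq:A},
\[
\pp(S_i/F_i)=\pp A_i+p_i'=z_iq_i-\varepsilon_i,\qquad 1\le i\le m.
\]
It follows that $\big(z_iq_i-Z_{i-1}\pp(S_1/f_i)\big)_i$ is a unitriangular function of $\varepsilon$. So $\DB$ is the determinant of this tuple as a function of $q$.

The last component of the tuple is $-Z_{m-1}\pp(S_1/f_m)$. It determines every $\pp(S_1/f_i)$ linearly, because $f_m/f_i$ is entire. Row operations therefore reduce the other components to $z_iq_i$, and we obtain
\begin{equation}\label{eq:lastblock}
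\DB=\prod_{i=1}^{m-1}z_i^{\nu_i-d}\cdot\det\big(q_m\mapsto-\pp(S_1/f_m)\big),\qquad\text{where }q_1=\cdots=q_{m-1}=0.
\end{equation}

\medskip\noindent\emph{Step 3: Laplace transform.}
For $\Re w>0$ let $T_i\varphi(w)=\int e^{w(x-a_i)}\varphi(x)\,\rd x$. Then $F_iT_i=T_{i-1}Q_i$. When $q_i=0$, we have $\hat A^+_{i+1}-p_i=\hat A^+_{i+1}+\pp\hat A_{i+1}$. This is the Cauchy integral of $\hat A_{i+1}$ along a line between $0$ and $w$. If $\hat A_{i+1}=T_i\varphi$, it equals $T_i(\one_{x\le a_i}\varphi)$, and then \eqref{eq:A} gives $A_i=T_i(g_i\varphi)$.

Take $q_m=w^{k-1-d}=T_m\nabla^{k-1-d}\delta_{a_m}$ with $1\le k\le d$. We get $\hat A_1=-T_0\varphi_k$, where $\varphi_k=Q_1g_1\cdots g_{m-1}Q_m\nabla^{k-1-d}\delta_{a_m}$. Since $\hat A_1$ has no pole,
\[
-S_1(w)=\int_0^\infty e^{wx}\varphi_k(x)\,\rd x=\sum_{j\ge1}w^{j-1}\nabla^{-j}\varphi_k(0).
\]
For $j\le d$, $\pp(w^{j-1}/f_m)$ equals $w^{j-1-d}$ plus poles of lower order, and for $j>d$ it vanishes. So the determinant in \eqref{eq:lastblock} is $\det\bM$. \qed

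\section{Probabilistic meaning of the coefficients}\label{sec:prob}

In this section, we compute $\det\bM$ in two ways in Brownian last passage percolation, and then take the limit \eqref{eq:scaling}.

\subsection{Brownian last passage percolation}\label{sec:BLPP}

Let $W_j$, $j\in\mathbb Z$, be independent two-sided Brownian motions with generator $\partial^2$. Let $G_r(s,i;t,j)$ be the largest total increment collected by $r$ disjoint up-right paths from time $s$ on row $i$ to time $t$ on row $j$, with $G_0=0$. Write $G(t,j)=G_1(0,1;t,j)$. We use two known results.
\begin{itemize}
\item[(a)] \cite[Theorem 7]{OY02}. The processes $\lambda_r(t)=(G_r-G_{r-1})(0,1;t,\nu)$, $1\le r\le\nu$, form a Dyson Brownian motion started at $0$, with $\lambda_1>\cdots>\lambda_\nu$. Listed in increasing order, they are the Doob transform of $\nu$ Brownian motions killed at their first collision, by the function
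\[
h(y_1,\ldots,y_\nu)=\prod_{1\le i<j\le\nu}\frac{y_j-y_i}{j-i}.
\]
\item[(b)] \cite[Theorems 1.5 and 1.6]{DZ24}, after Brownian scaling. With $[x,s]=(\frac12cs+x,\lfloor c^3s\rfloor)$,
\[
G_r([x,s];[y,t])-2r(t-s)c^2-2r(y-x)c\ \longrightarrow\ \cL(x^r,s;y^r,t)
\]
in law, jointly in $r$ and locally uniformly in $(x,s;y,t)$. In particular, moving an endpoint by one row does not change the limit.
\end{itemize}

From now on $\nu=\nu_1$. We will use the following consequence of divided differences. If a determinant has rows $\psi(y_1),\ldots,\psi(y_\nu)$ with $\psi$ a smooth vector function, then its quotient by $h(y)$ extends continuously to coinciding points. As all $y_j\to y$,
\begin{equation}\label{eq:confluent}
\text{the $j$-th of these rows is replaced by }\partial^{j-1}\psi(y),\text{ or equivalently by }\nabla^{\nu-j}\psi(y).
\end{equation}
The two forms agree because the sign of reversing the rows is $\prod_j(-1)^{j-1}$. The quotient has polynomial growth if all entries and their derivatives do.

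\subsection{Proof of Theorem \ref{thm:lines}}

Consider the process
\[
Y(t)=\big(\lambda_\nu(t),\ldots,\lambda_1(t),G(t,\nu+1),\ldots,G(t,d)\big).
\]
For $j>\nu$, the coordinate $Y_j$ is $W_j$ reflected upwards off $Y_{j-1}$. So for $t>0$, $Y$ is a Markov process on $\mathbb W=\{y_1<\cdots<y_\nu\le\cdots\le y_d\}$. Put $e_j=\max(j,\nu)$ and $h(y)=h(y_1,\ldots,y_\nu)$.

\begin{lm}\label{lm:density}
The transition density of $Y$ from $y$ to $x$ is $q_t(y,x)h(x)/h(y)$, where
\[
q_t(y,x)=\det\big[(\partial^{e_j-e_k}\rho_t)(x_j-y_k)\big]_{j,k=1}^d.
\]
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:density}]
It suffices to show that $q_t$ is the density when the first $\nu$ coordinates are Brownian motions killed at their first collision. Let $f$ be smooth with compact support in $\{x_1<\cdots<x_d\}$, and let $u(t,y)=\int q_t(y,x)f(x)\,\rd x$. Expanding the determinant,
\[
u(t,y)=\sum_\sigma\operatorname{sgn}(\sigma)\,(e^{t\sum_j\partial_j^2}f_\sigma)(y_{\sigma(1)},\ldots,y_{\sigma(d)}),\qquad f_\sigma=\prod_j\nabla_j^{e_j-e_{\sigma(j)}}f.
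\]
So $u$ solves the heat equation, is smooth up to $t=0$, and has derivatives of polynomial growth. Comparing adjacent columns of $q_t$, we see that $u=0$ on $y_k=y_{k-1}$ for $k\le\nu$, and $\partial_{y_k}u=0$ on $y_k=y_{k-1}$ for $k>\nu$.

Next we check that $u(0,y)=f(y)$ on $\mathbb W$. If the term of $\sigma$ is nonzero at $t=0$, then some $x$ in the support of $f$ has $x_j\ge y_{\sigma(j)}$ for all $j$, with equality when $\sigma(j)\le j$. Suppose $\sigma$ is not the identity. Let $i$ be the least index that it moves, and $j=\sigma^{-1}(i)>i$. Then $x_j=y_i\le y_{\sigma(i)}\le x_i$, which is impossible.

By It\^o's formula, $u(t,y)$ is the expectation of $f(Y(t))$ for the killed process. It remains to see that $Y_j(t)>Y_{j-1}(t)$ almost surely for $j>\nu$. The increment of $Y_{j-1}$ on $[t-s,t]$ is at most the last passage value on that interval across the Brownian motions driving the coordinates $\nu,\ldots,j-1$. By scaling and Blumenthal's law, the increment of $W_j$ exceeds this value for some small $s$.
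\end{proof}

For $\varphi=(\varphi_1,\ldots,\varphi_d)\in\mathcal S^d$ define
\[
\Phi[\varphi](y)=\frac1{h(y)}\det\big[\nabla^{-e_j}\varphi_k(y_j)\big]_{j,k=1}^d.
\]
By \eqref{eq:confluent}, $\Phi[\varphi](0)=\det[\nabla^{-j}\varphi_k(0)]$.

\begin{lm}\label{lm:step}
Let $\nu\le l\le d$ and $0\le r<\nu$, with $r=0$ unless $l=\nu$. Let $t>0$ and $g=\one_{x\le a}+z\one_{x>a}$. Then for $y\in\mathbb W$,
\begin{equation}\label{eq:step}
\EE_y\big[\one_{Y_{l-r}(t)\le a}\,\Phi[\varphi](Y(t))\big]=\oint_0\Phi\big[\nabla^le^{t\partial^2}g\nabla^{-l}\varphi\big](y)\,\frac{\rd z}{2\pi\ri\,z^{d-l+r+1}(1-z)}.
\end{equation}
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:step}]
Put $\eta_k(x)=(\partial^{-e_k}\rho_t)(x-y_k)$. For an integer sequence $b=(b_1,\ldots,b_d)$ let
\[
I(b)=\int_{x\in\mathbb W,\ x_{l-r}\le a}\det\big[\partial^{b_j}\eta_k(x_j)\big]\det\big[\nabla^{-b_j}\varphi_k(x_j)\big]\,\rd x.
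\]
The integral converges, since $\eta_k$ decays rapidly at $-\infty$ and $\varphi_k$ at $+\infty$. By Lemma \ref{lm:density}, the left side of \eqref{eq:step} is $I(e)/h(y)$.

Let $j\ne l-r$, and suppose that the neighbours $b_{j\pm1}$ lie in $\{s,s+1\}$. Then $I$ takes the same value for $b_j=s$ and for $b_j=s+1$. Indeed, the difference of the two integrands is the $x_j$-derivative of the product of the determinants with $j$-th rows $\partial^s\eta(x_j)$ and $\nabla^{-s-1}\varphi(x_j)$. At $x_j=x_{j\pm1}$ one of these determinants has two equal rows, and at infinity the product vanishes.

Adjacent entries of $e$ differ by at most one, and $e_{l-r}=l$. We repeatedly lower a maximal entry that is above $l$, or raise a minimal entry that is below $l$. Each move is of the above type and keeps adjacent entries within one of each other. Hence $I(e)=I(l,\ldots,l)$.

For $x\in\mathbb W$, the condition $x_{l-r}\le a$ says that at most $d-l+r$ coordinates exceed $a$. So its indicator is
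\[
\oint_0\prod_jg(x_j)\,\frac{\rd z}{2\pi\ri\,z^{d-l+r+1}(1-z)}.
\]
Andr\'eief's identity now turns the $x$-integral into the determinant with entries
\[
\int\partial^l\eta_j\cdot g\,\nabla^{-l}\varphi_k\,\rd x=\big(\nabla^{l-e_j}e^{t\partial^2}g\nabla^{-l}\varphi_k\big)(y_j).
\]
This proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lines}]
Take the parameters \eqref{eq:scaling}, with $c$ so large that all $r_i<\nu$. Choose $\varphi_k\in\mathcal S$ with $\nabla^{-d}\varphi_k=\nabla^{k-1-d}\delta_{a_m}$ on $(-\infty,a_m]$. For $x_d\le a_m$, the matrix defining $\Phi[\varphi](x)$ has entries $\one_{k\le e_j}(a_m-x_j)^{e_j-k}/(e_j-k)!$. It is block triangular with determinant $h(x)$, so $\Phi[\varphi](x)=1$. Lemma \ref{lm:step} with $l=d$ and $r=0$ then gives
\[
\PP_y(Y_d(t)\le a_m)=\Phi\Big[\big(\nabla^de^{t\partial^2}\nabla^{k-1-d}\delta_{a_m}\big)_k\Big](y).
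\]
Now use the Markov property at $t_{m-1},\ldots,t_1$, applying Lemma \ref{lm:step} with $(l,r)=(\nu_i,r_i)$ at time $t_i$. Start the process from $Y(s)$ and let $s\downarrow0$. The passage to the limit is justified by continuity and the polynomial growth of $\Phi$. The operators combine into the product in \eqref{eq:M}, and Proposition \ref{prop:finite} gives
\[
\PP\Big(\bigcap_{i=1}^m\{Y_{\nu_i-r_i}(t_i)\le a_i\}\Big)=\oint_0\cdots\oint_0\DB(\bz)\prod_{i=1}^{m-1}\frac{\rd z_i}{2\pi\ri\,z_i^{r_i+1}(1-z_i)}.
\]
Here $Y_{\nu_i-r_i}(t_i)$ equals $\lambda_{r_i+1}(t_i)$ if $\tau_i=\tau_1$, and $G(t_i,\nu_i)$ otherwise. Let $c\to\infty$. The right side converges by Lemma \ref{lm:limit}. The left side converges by (b), since the limiting variables have no atoms.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:pgf} and Corollary \ref{cor:triangle}}

Assume $\nu_1=\cdots=\nu_{m-1}=\nu$, and write $T=t_m$ and $\nu'=d-\nu$. Let
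\[
R=e^{t_1\partial^2}g_1e^{(t_2-t_1)\partial^2}\cdots g_{m-1}e^{(T-t_{m-1})\partial^2},
\]
with kernel $R(x,y)$. Then \eqref{eq:M} becomes
\begin{equation}\label{eq:Mtwo}
\bM_{jk}=\nabla_x^{\nu-j}\partial_y^{k-1-\nu}R(x,y)\big|_{x=0,\ y=a_m}.
\end{equation}
Define $\lambda'_r(s)=(G_r-G_{r-1})(T-s,\nu+1;T,d)$ for $1\le r\le\nu'$. By (a) and reversal of time and rows, $\lambda'$ is a Dyson Brownian motion. It is independent of $\lambda$. Put
\[
n_i^+=\#\{r:\lambda_r(t_i)>a_i\},\qquad n_i^-=\#\{r:\lambda'_r(T-t_i)>a_m-a_i\}.
\]

\begin{prop}\label{prop:KM}
If $\nu_1=\cdots=\nu_{m-1}$, then $\DB(\bz)=\EE\big[\one_{G(T,d)\le a_m}\prod_iz_i^{n_i^+-n_i^-}\big]$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:KM}]
Suppose first that $\nu'\ge1$. Consider the $\nu$ lower curves $\lambda_r(t)$ and the $\nu'$ upper curves $a_m-\lambda'_r(T-t)$. Let $E_s$ be the event that the upper curves stay strictly above the lower ones on $[s,T-s]$. Since
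\[
G(T,d)=\max_{0\le t\le T}\big(\lambda_1(t)+\lambda_1'(T-t)\big),
\]
the events $E_s$ decrease to $\{G(T,d)\le a_m\}$ as $s\downarrow0$, up to a null set. Almost surely, the number of curves above $a_i$ at time $t_i$ is $n_i^++\nu'-n_i^-$.

Let $x=(x',x'')$ and $y=(y',y'')$ be the positions of the curves at times $s$ and $T-s$. The single primes refer to the lower curves and the double primes to the upper ones, each group in increasing order. Condition on $x'$ and $y''$. The lower curves are then non-colliding Brownian motions from $x'$, with weight $h(y')/h(x')$. The upper curves are non-colliding Brownian motions run backwards from $y''$, with weight $h(x'')/h(y'')$, where $h$ now has $\nu'$ arguments. By the Karlin--McGregor formula \cite{KM59} and Andr\'eief's identity,
\begin{equation}\label{eq:KM}
\EE\Big[\one_{E_s}\prod_iz_i^{n_i^++\nu'-n_i^-}\,\Big|\,x',y''\Big]=\int\det\big[R_s(x_j,y_k)\big]_{j,k=1}^d\frac{h(x'')h(y')}{h(x')h(y'')}\,\rd x''\rd y'.
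\end{equation}
The integral is over $x_1<\cdots<x_d$ and $y_1<\cdots<y_d$. The operator $R_s$ is $R$ with its first and last time steps shortened by $s$.

We have
\[
h(x'')=\det\Big[\frac{(x_{\nu+i}-x_\nu)^{j-1}}{(j-1)!}\Big]_{i,j=1}^{\nu'},\qquad
h(y')=\det\Big[\frac{(y_{\nu+1}-y_i)^{\nu-k}}{(\nu-k)!}\Big]_{i,k=1}^{\nu}.
\]
By antisymmetry and multilinearity, the $x''$-integral replaces each row $j>\nu$ by $\nabla_x^{\nu-j}R_s$ at $x=x_\nu$. Likewise the $y'$-integral replaces each column $k\le\nu$ by $\partial_y^{k-1-\nu}R_s$ at $y=y_{\nu+1}$.

As $s\downarrow0$, the coordinates of $x'$ tend to $0$ and those of $y''$ tend to $a_m$. Apply \eqref{eq:confluent} to the first $\nu$ rows and to the last $\nu'$ columns. The right side of \eqref{eq:KM} tends to the determinant of \eqref{eq:Mtwo}. Every derivative of $R_s(x,y)$ is bounded by $Ce^{-\kappa(x-y)^2}$ for some $C,\kappa>0$, uniformly for small $s$. So the right side of \eqref{eq:KM} is polynomially bounded in $x'$ and $y''$, and we may take expectations in the limit. This gives
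\[
\EE\Big[\one_{G(T,d)\le a_m}\prod_iz_i^{n_i^++\nu'-n_i^-}\Big]=\det\bM,
\]
and Proposition \ref{prop:finite} completes the proof.

If $\nu'=0$, the same argument applies with $E_s=\{\lambda_1(T-s)\le a_m\}$ and $y_{\nu+1}=a_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pgf}]
For (i), use the parameters \eqref{eq:scaling}. We have $\{n_i^+\le r\}=\{\lambda_{r+1}(t_i)\le a_i\}$, and similarly for $n_i^-$. So by (b), the counts $n_i^\pm$ and the indicator of $\{G(T,d)\le a_m\}$ converge jointly in law to $N_i^\pm$ and $\one_E$. By Lemma \ref{lm:limit}, each Laurent coefficient of $\DB$ converges to that of $\cD$. Proposition \ref{prop:KM} then identifies the coefficient of $\prod_iz_i^{k_i}$ in $\cD$ as the probability that $E$ holds and $N_i^+-N_i^-=k_i$ for all $i$.

For (ii), choose $2\le j\le m-1$ with $\tau_{j-1}<\tau_j$. Fix $\beta_j-\beta_{j-1}$, and send $\beta_1$ and all the other increments $\beta_i-\beta_{i-1}$ to $+\infty$. The weights of the levels $i\ne j$ tend to $0$ in $L^1$. By (C), only the terms with $n_i=0$ for all $i\ne j$ survive. In these terms the two contours on each side can be merged without crossing a pole. What is left is the one-point series, with its $n$-th term multiplied by $\gamma^n$, where $\gamma=(1-z_j)(1-z_{j-1}^{-1})$.

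The one-point series is the Fredholm expansion of the Airy kernel $K_{\Ai}$ on a half-line $(s,\infty)$, see \cite[Section 2.1]{LO25}. Here $s$ is an increasing affine function of $\beta_j-\beta_{j-1}$. If $N$ is the number of points of the Airy point process above $s$, the limit of $\cD$ is therefore
\[
\det(I-\gamma K_{\Ai})_{L^2(s,\infty)}=\EE\big[(z_j+z_{j-1}^{-1}-z_jz_{j-1}^{-1})^N\big].
\]
The coefficient of $z_j/z_{j-1}$ is $2\PP(N=2)-\PP(N=1)$. Let $\kappa_\ell\in[0,1)$ be the eigenvalues of this operator, and $\sigma=\sum_\ell\kappa_\ell/(1-\kappa_\ell)>0$. Then $\PP(N=1)=\sigma\PP(N=0)$ and $2\PP(N=2)\le\sigma^2\PP(N=0)$. For large $s$ we have $\sigma<1$, so the coefficient is negative. The same coefficient of $\cD$ is then negative when the other increments are large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:triangle}]
Apply \eqref{eq:pgf} with $P_1=P$ and $P_2=(\alpha+\epsilon,\tau)$, and let $\epsilon\downarrow0$. Since $\beta_1<\beta_2$, the weights converge in $L^1$. So the series \eqref{eq:series} converges at $\epsilon=0$, and by (C) it is the limit. The counts converge almost surely, by continuity of $\cL_r$ and the absence of atoms. Comparing coefficients, \eqref{eq:pgf} holds at $\epsilon=0$.

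On $E$, the exponent of $z$ is at most $0$ exactly when $\cL(P_0;P)\le b$. The exponent of $z'$ is at least $0$ exactly when $\cL(P;P')\le b'$. The two contour integrals select these exponents.
\end{proof}

\section{Zeros of the integrand}\label{sec:zeros}

In this section, we prove Theorem \ref{thm:zeros}. Parts (i) and (ii) come from counting sign changes in the matrix $\bM$. Part (iii) comes from the relations \eqref{eq:B} and \eqref{eq:A}, used directly in the limit.

\subsection{Proof of parts (i) and (ii)}

\begin{lm}\label{lm:Rolle}
Let $t>0$ and $0\le l\le r+1$. A nonzero real linear combination of $\partial^{-l}\rho_t,\ldots,\partial^{r-l}\rho_t$ has at most $r$ real zeros, counted with multiplicity.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:Rolle}]
The combination and all its derivatives vanish at $-\infty$. By Rolle's theorem, differentiating it does not decrease the number of zeros. Its $l$-th derivative is $\rho_t$ times a nonzero polynomial of degree at most $r$.
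\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}(i)]
We first show that $\det\bM\ne0$ in the stated region. By \eqref{eq:Mtwo}, $\bM_{jk}=\int\psi_j\cdot\mathcal R\phi_k\,\rd x$, where
\[
\psi_j=\partial^{\nu-j}\rho_{t_1},\qquad \phi_k(x)=(\partial^{k-1-\nu}\rho_{T-t_{m-1}})(a_m-x),\qquad
\mathcal R=g_1e^{(t_2-t_1)\partial^2}g_2\cdots g_{m-1}.
\]
Suppose $\det\bM=0$. Then there is a nonzero complex combination $\phi$ of the $\phi_k$ such that $\int\psi_j\,\mathcal R\phi=0$ for all $j$. The heat semigroup is injective on functions of polynomial growth and makes them real analytic. So $\mathcal R\phi$ is nonzero and piecewise analytic.

Let $\mathsf S(f)$ be the number of sign changes of a real function $f$. For complex $f$, define
\[
\omega(f)=\frac1\pi\int_0^\pi\mathsf S\big(\Re(e^{\ri\theta}f)\big)\,\rd\theta.
\]
The integrand is $\pi$-periodic in $\theta$. We use three properties of $\omega$.
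\begin{enumerate}
\item[(1)] We have $\omega(\phi)\le d-1$, by Lemma \ref{lm:Rolle}.
\item[(2)] We have $\omega(e^{t\partial^2}f)\le\omega(f)$, because the Gaussian kernel is variation diminishing \cite[Chapter 5]{Kar68}.
\item[(3)] If $f\neq0$ is real analytic, then $\omega(g_if)\le\omega(f)+|\arg z_i|/\pi$.
\end{enumerate}
To see (3), count the sign changes to the left of $a_i$, to the right of $a_i$, and at $a_i$ separately. Multiplication by $g_i$ leaves the first count unchanged. It shifts $\theta$ in the second count, which does not affect the average. Let $\zeta$ be the first nonzero Taylor coefficient of $f$ at $a_i$. Apart from finitely many $\theta$, the third count changes only if $\Re(e^{\ri\theta}\zeta)$ and $\Re(e^{\ri\theta}z_i\zeta)$ have opposite signs. This happens on a subset of $[0,\pi)$ of length $|\arg z_i|$.

It follows that $\omega(\mathcal R\phi)\le d-1+\sum_i|\arg z_i|/\pi<d$. So for some $\theta$, the function $f=\Re(e^{\ri\theta}\mathcal R\phi)$ is nonzero and has $r\le d-1$ sign changes. It is orthogonal to every $\psi_j$. Among the orders $\nu-d,\ldots,\nu-1$, choose $r+1$ consecutive ones that include $0$. Some nonzero real combination $\psi$ of the corresponding $\psi_j$ vanishes at $r$ points where $f$ changes sign. By Lemma \ref{lm:Rolle}, these zeros are simple and there are no others. Then $\psi f$ has a constant sign and $\int\psi f\ne0$, a contradiction.

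Thus $\DB$ has no zeros in the connected open set $\{\sum_i|\arg z_i|<\pi\}$. By Lemma \ref{lm:limit} and Hurwitz's theorem, $\cD$ either has no zeros there or vanishes identically. The latter is excluded by $\cD(1,\ldots,1)=\PP(E)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}(ii)]
The first statement is part (i) with $m=2$. For $|z|\ge1$, \eqref{eq:pgf} gives
\[
|\cD(z)|\le\EE|z|^{N_1^+}\le\prod_\ell(1+|z|\kappa_\ell)\le\exp\Big(|z|^{1/2}\sum_\ell\kappa_\ell^{1/2}\Big),
\]
where $\kappa_\ell$ are the eigenvalues of $K_{\Ai}$ on a half-line. The sum is finite, since this operator is the square of a self-adjoint trace class operator \cite{FS05}. The same kind of bound holds for $\cD(1/z)$, using $N_1^-$.

Choose a circle about $0$ on which $\cD$ has no zeros, and let $k$ be the winding number of $\cD$ on it. Splitting the Laurent series of $\log(z^{-k}\cD)$ there gives $\cD(z)=z^k\cD_+(z)\cD_-(1/z)$. The functions $\cD_\pm$ are entire, have order at most $1/2$, and have only negative zeros. By Hadamard's factorization theorem,
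\[
\cD(z)=\PP(E)\,z^k\prod_\ell(1-\pi_\ell+\pi_\ell z)\prod_\ell(1-\pi'_\ell+\pi'_\ell z^{-1})
\]
with summable $\pi_\ell,\pi_\ell'\in[0,1)$. Comparison with \eqref{eq:pgf} finishes the proof.
\end{proof}

\subsection{Proof of part (iii)}

Here $\alpha_i=0$, so $\tau_1<\cdots<\tau_m$. We return to the functions $F_i$ and the wedges of Section \ref{sec:def}. For $w=x+\ri y$,
\[
\log|F_i(w)|=x\big((\tau_i-\tau_{i-1})(y^2-x^2/3)+\beta_i-\beta_{i-1}\big).
\]
Thus $|F_i|=1$ on $\ri\RR$. Moreover, $F_i$ is bounded between $\ri\RR$ and any left wedge, and $1/F_i$ is bounded between $\ri\RR$ and any right wedge. Decompose $L^2(\ri\RR)=H^+\oplus H^-$ into the Hardy spaces of the right and left half-planes. We write $X^\pm$ for the orthogonal projections of $X$.

Suppose $\cD(\bz)=0$. By \eqref{eq:Fredholm}, $J$ has a nonzero fixed vector $(A,B)$. Define $p=\Pi(A,B)$ and $\hat A_i^+$ by the Cauchy integrals of Section \ref{sec:proof_finite}. These integrals are $O(1/(1+|w|))$ at any fixed distance from their contours.

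The residue computations leading to \eqref{eq:A} and \eqref{eq:B} apply again, now with $p'=p$. By downward induction in \eqref{eq:A}, $A_i$ is analytic in the closed left half-plane, and is $O(1/(1+|w|))$ between $\ri\RR$ and any left wedge. By upward induction in \eqref{eq:B}, the merged function $B_i$ has the same properties on the right. We can therefore move all the contours to $\ri\RR$. This shows that $\hat A_i^+$ is the projection of $\hat A_i$ on $H^+$, and that $p_i=\hat B_i^-$. So \eqref{eq:B}, \eqref{eq:A} and \eqref{eq:S} hold in $L^2(\ri\RR)$, with $\varepsilon=0$.

Write $S=S_1$. These relations give
\begin{equation}\label{eq:ends}
S_{i+1}=Z_iS/f_i,\qquad B_1\in H^+,\qquad S\in H^-,\qquad Z_{m-1}S/f_m=A_m+\hat B_m=\hat B_m^+.
\end{equation}
Projecting \eqref{eq:B}, we find $B_{i+1}^-=\hat B_i^-$ and $z_iB_{i+1}^+=\hat B_i^++(1-z_i)\hat A^+_{i+1}$. Hence
\begin{equation}\label{eq:jump}
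\hat B_i-B_{i+1}=(z_i-1)S_{i+1}^+=-(Z_i-Z_{i-1})(S/f_i)^+.
\end{equation}
Multiply by $f_i$ and sum over $1\le i<m$. Since $f_i\hat B_i=f_{i-1}B_i$, the sum telescopes:
\begin{equation}\label{eq:telescope}
f_m\hat B_m-B_1=\sum_{i=1}^{m-1}(Z_i-Z_{i-1})f_i\,(S/f_i)^+.
\end{equation}
Take the inner product with $S$. By \eqref{eq:ends}, $\langle B_1,S\rangle=0$ and $\langle f_m\hat B_m,S\rangle=Z_{m-1}\|S\|^2$. Using $\|S\|^2=\|(S/f_i)^+\|^2+\|(S/f_i)^-\|^2$, we obtain
\[
\|S\|^2+\sum_{i=1}^{m-1}(Z_i-Z_{i-1})\,\|(S/f_i)^-\|^2=0.
\]
Under \eqref{eq:zonotope}, this forces $S=0$.

Now \eqref{eq:ends} and \eqref{eq:telescope} give $\hat B_m\in H^-$ and $B_1=f_m\hat B_m$. Write $\hat B_m(w)=\int_0^\infty e^{wy}\varphi(y)\,\rd y$ with $\varphi\in L^2$. Then $B_1(w)=\int e^{wx}\Psi(x)\,\rd x$, where
\[
\Psi(x)=\tau_m^{-1/3}\int_0^\infty\Ai\big(\tau_m^{-1/3}(\beta_m+y-x)\big)\varphi(y)\,\rd y.
\]
The function $\Psi$ is entire. It vanishes for $x>0$ because $B_1\in H^+$. So $B_1=0$. By \eqref{eq:jump} every $B_i$ vanishes, and then so does $\hat A_i=S_i-B_i$. All the integrals in \eqref{eq:Ci} are therefore zero, which contradicts $(A,B)\ne0$.

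Finally, let $\bz\in(0,1)^{m-1}$. Then $Z_i>Z_{i-1}$, so \eqref{eq:zonotope} holds and $\cD(\bz)\neq0$ for all heights. The value $\cD(\bz)$ is real by Lemma \ref{lm:limit}. By (C), it is continuous in the heights and tends to $1$ as $\beta_1$ and all the increments tend to $+\infty$. Hence it is positive. \qed

\begin{thebibliography}{MQR21}\small
\bibitem[BL19]{BL19} J. Baik and Z. Liu. Multipoint distribution of periodic TASEP. \emph{J. Amer. Math. Soc.} 32 (2019).
\bibitem[BL21]{BL21} J. Baik and Z. Liu. Periodic TASEP with general initial conditions. \emph{Probab. Theory Related Fields} 179 (2021).
\bibitem[BPS23]{BPS23} J. Baik, A. Prokhorov and G. L. F. Silva. Differential equations for the KPZ and periodic KPZ fixed points. \emph{Comm. Math. Phys.} 401 (2023).
\bibitem[CH14]{CH14} I. Corwin and A. Hammond. Brownian Gibbs property for Airy line ensembles. \emph{Invent. Math.} 195 (2014).
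\bibitem[DKZ11]{DKZ11} S. Delvaux, A. B. J. Kuijlaars and L. Zhang. Critical behavior of non-intersecting Brownian motions at a tacnode. \emph{Comm. Pure Appl. Math.} 64 (2011).
\bibitem[DOV22]{DOV22} D. Dauvergne, J. Ortmann and B. Vir\'ag. The directed landscape. \emph{Acta Math.} 229 (2022).
\bibitem[DZ24]{DZ24} D. Dauvergne and L. Zhang. Disjoint optimizers and the directed landscape. \emph{Mem. Amer. Math. Soc.} (2024). Numbering as in arXiv:2102.00954.
\bibitem[FS05]{FS05} P. L. Ferrari and H. Spohn. A determinantal formula for the GOE Tracy--Widom distribution. \emph{J. Phys. A} 38 (2005).
\bibitem[FV12]{FV12} P. L. Ferrari and B. Vet\H{o}. Non-colliding Brownian bridges and the asymmetric tacnode process. \emph{Electron. J. Probab.} 17 (2012).
\bibitem[Joh13]{Joh13} K. Johansson. Non-colliding Brownian motions and the extended tacnode process. \emph{Comm. Math. Phys.} 319 (2013).
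\bibitem[Joh17]{Joh17} K. Johansson. Two time distribution in Brownian directed percolation. \emph{Comm. Math. Phys.} 351 (2017).
\bibitem[Joh19]{Joh19} K. Johansson. The two-time distribution in geometric last-passage percolation. \emph{Probab. Theory Related Fields} 175 (2019).
\bibitem[JR21]{JR21} K. Johansson and M. Rahman. Multitime distribution in discrete polynuclear growth. \emph{Comm. Pure Appl. Math.} 74 (2021).
\bibitem[Kar68]{Kar68} S. Karlin. \emph{Total Positivity, Vol. I}. Stanford University Press, 1968.
\bibitem[KM59]{KM59} S. Karlin and J. McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9 (1959).
\bibitem[Liu22]{Liu22} Z. Liu. Multipoint distribution of TASEP. \emph{Ann. Probab.} 50 (2022).
\bibitem[LL25]{LL25} Y. Liao and Z. Liu. Multipoint distributions of the KPZ fixed point with compactly supported initial conditions. arXiv:2509.03246.
\bibitem[LO25]{LO25} Z. Liu and A. Ortiz. On the multipoint distribution formulas of the parabolic Airy process. arXiv:2507.20487.
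\bibitem[LT26]{LT26} Z. Liu and T. Tripathi. A determinant identity for the sum of contour integral matrices. arXiv:2604.24747.
\bibitem[MQR21]{MQR21} K. Matetski, J. Quastel and D. Remenik. The KPZ fixed point. \emph{Acta Math.} 227 (2021).
\bibitem[NQR20]{NQR20} M. Nica, J. Quastel and D. Remenik. One-sided reflected Brownian motions and the KPZ fixed point. \emph{Forum Math. Sigma} 8 (2020).
\bibitem[OY02]{OY02} N. O'Connell and M. Yor. A representation for non-colliding random walks. \emph{Electron. Commun. Probab.} 7 (2002).
\bibitem[PS02]{PS02} M. Pr\"ahofer and H. Spohn. Scale invariance of the PNG droplet and the Airy process. \emph{J. Stat. Phys.} 108 (2002).
\bibitem[Rah25]{Rah25} M. Rahman. Revisiting the temporal law in KPZ random growth. arXiv:2504.19975.
\bibitem[Sch55]{Sch55} I. J. Schoenberg. On the zeros of the generating functions of multiply positive sequences and functions. \emph{Ann. of Math.} 62 (1955).
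\bibitem[War07]{War07} J. Warren. Dyson's Brownian motions, intertwining and interlacing. \emph{Electron. J. Probab.} 12 (2007).
\bibitem[Zho89]{Zho89} X. Zhou. The Riemann--Hilbert problem and inverse scattering. \emph{SIAM J. Math. Anal.} 20 (1989).
\end{thebibliography}

\end{document}
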